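# MARGINAL MODELS FOR PROBABILITY MAXIMIZATION UNDER EXTREME-VALUE DEPENDENCE: MATCHING UPPER AND LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MAJU method of van Ackooij, Chiu, de Oliveira and Pérez-Aros maximizes the joint probability of $m$ inequalities by means of weighted sums of marginal probabilities. We ask how much such a model can achieve with $k$ evaluations of the joint distribution, and whether any other method achieves more. We treat compact convex feasible sets, log-convex marginal risks, and extreme-value copulas satisfying a relative Lipschitz gradient condition with parameter $\theta>1$. A damped, logarithmic form of MAJU finds a decision whose failure probability is at most $m^{(1-1/\theta)^{k+1}}$ times the minimum. This exponent is optimal for every $k$ and $\theta$ among all methods that evaluate the copula at feasible decisions, including randomized methods that use derivatives of every order. For fixed $\theta$, reaching a constant factor therefore takes $(1+o(1))\log\log m/\log\frac{\theta}{\theta-1}$ evaluations. In the limit of high reliability, a version of the upper bound extends to the original MAJU model and to further distributions, among them the multivariate Student distribution.

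2020 *Mathematics Subject Classification.* 90C15, 90C25, 90C60, 60G70.

*Key words and phrases.* Probability maximization, Copulas, Tail dependence, Oracle complexity.

## 1. Introduction

Let $\xi\in\mathbb R^m$ be a random vector with continuous marginal distribution functions $F_1,\dots,F_m$ and copula $C$. Given $X\subset\mathbb R^n$ and $h\colon X\to\mathbb R^m$, consider the problem

$$\varphi^*:=\max_{x\in X}\varphi(x),\qquad \varphi(x):=\mathbb P(\xi\le h(x))=C\big(F_1(h_1(x)),\dots,F_m(h_m(x))\big).\tag{PMP}$$

The marginals are cheap to evaluate, whereas $C$ and its gradient usually require integration in high dimension. The number of evaluations of $C$ is thus a natural measure of cost. Since $\varphi^*$ is often close to one, we measure the quality of a decision by the ratio of failure probabilities

$$Q(x):=\frac{1-\varphi(x)}{1-\varphi^*}\ \ge 1 .$$

The Bonferroni approximation [15] minimizes the sum of the marginal failure probabilities. It needs no evaluation of $C$, but it only guarantees $Q\le m$, and for heavy tails it need not become exact at high reliability [7]. Methods that do evaluate the joint distribution include inner approximation schemes [8] and derivative-free methods built on marginals or copulas [2, 6]. Convexity properties of copulas are used for related problems in [12, 20].

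Van Ackooij, Chiu, de Oliveira and Pérez-Aros [19] introduced the MAJU model

$$M(x):=\varphi(\hat x)+\sum_{j=1}^m w_j\big[F_j(h_j(x))-F_j(h_j(\hat x))\big],\tag{1}$$

whose canonical weights are $w=\nabla C(F(h(\hat x)))$. Their algorithm maximizes this model with a proximal term. Using local Lipschitz continuity of $\nabla\varphi$, they show that cluster points are stationary, and they derive rates under a Polyak–Łojasiewicz–Kurdyka hypothesis. On their test problems the algorithm needs between 3 and 11 evaluations, where standard solvers often need more than a hundred. This suggests the following question.

*How good a decision can a marginal model guarantee after $k$ evaluations, and can any other use of $k$ evaluations guarantee a better one?*

We answer it for extreme-value copulas, compact convex $X$, and log-convex marginal risks $-\log F_j(h_j(\cdot))$. The answer depends on one parameter $\theta>1$, which plays the role of a scale-invariant Lipschitz constant for the weights. A logarithmic form of (1), with the proximal term replaced by the step size $1/\theta$, gives

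$$Q(x^k)\le m^{(1-1/\theta)^{k+1}}.\tag{2}$$

The bound does not involve $n$, the diameter of $X$, or any constant of $h$. For example, if $\theta=2$ and $m=10^6$, ten evaluations bring the failure probability within $0.7\%$ of its global minimum.

Our main result is that the exponent in (2) cannot be lowered, for any $k$ or $\theta$, by any method that evaluates the copula at feasible decisions. For fixed $k$ and $\theta$, the upper and lower bounds differ by a factor $O(\log^3m)$. Momentum, cutting planes, randomization and higher derivatives therefore cannot improve the exponent. To our knowledge, neither bound was known.

The proof of (2) is short and uses a familiar mechanism. Damping a separable exponential model goes back to generalized iterative scaling [4], and the factor $1/\theta$ appears in the inversion of nested logit models [10]. The argument is also related to relative smoothness [1, 14] and to the doubly logarithmic iteration for Lewis weights [3]. The lower bound follows the principle of Nemirovski and Yudin [16] that each query should reveal only one piece of the objective; see [11] for smooth objectives. Those constructions do not produce distribution functions. Ours must be a copula, must hide information exactly, and must lose nothing in $\theta$, since any loss would change the exponent.

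Section 2 gives the definitions and Section 3 states the two bounds, which are proved in Section 4. Section 5 treats the original model (1) at high reliability. Section 6 estimates $\theta$ for standard dependence models. The Gaussian copula, used in the experiments of [19], is not among the cases treated here.

**Notation and Terminology.** Products, powers and inequalities of vectors are componentwise. We write $\|\cdot\|_p$ for the $p$-norm, $e_j$ for the unit vectors and $\mathbf 1$ for the vector of ones. The standard normal distribution function is $\Phi$, and $t_+:=\max\{t,0\}$. Throughout,

$$\theta>1,\qquad \beta:=1-1/\theta .$$

## 2. Background: tail dependence and relative smoothness

**Definition 1** (Extreme-value copula). *A stable tail dependence function is a function*

$$\ell(u)=\mathbb E\max_{1\le j\le m}u_jY_j,\qquad u\in\mathbb R^m_+,\tag{3}$$

*where $Y\ge0$ is a random vector with $\mathbb EY_j=1$ for all $j$. The associated extreme-value copula is $C(s)=\exp(-\ell(-\log s))$.*

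Every function (3) defines a copula in this way, and the copula of every max-stable distribution has this form [9]. The function $\ell$ is convex, nondecreasing and positively homogeneous, and it satisfies $\|u\|_\infty\le\ell(u)\le\|u\|_1$.

**Definition 2** ($\theta$-smoothness). *A continuous function $L\colon\mathbb R^m_+\to\mathbb R$ is $\theta$-smooth if $U\mapsto L(U^{1/\theta})$ is concave on $\mathbb R^m_+$.*

This property is preserved by sums, by expectations, and by multiplying the variables by nonnegative constants. Linear functions with nonnegative coefficients have it. A nondecreasing $\theta$-smooth function is $\theta'$-smooth for every $\theta'\ge\theta$.

**Remark 1** (A relative Lipschitz condition). If $L$ is twice differentiable on $(0,\infty)^m$, then $\theta$-smoothness reads

$$\nabla^2L(u)\preceq(\theta-1)\operatorname{diag}\big(\partial_jL(u)/u_j\big).$$

It bounds relative changes of the gradient in terms of relative changes of $u$. For norms it is known in Banach lattice theory as $\theta$-concavity with constant one [13]. The Gumbel copula, for which $\ell=\|\cdot\|_\theta$, is the basic example.

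**Definition 3** (Method with $k$ evaluations). *Such a method knows $\theta$, $X$, $h$ and the marginals, but not $C$. It chooses $k$ points of $X$, adaptively and possibly at random. After choosing $x$, it receives the germ of $C$ at $F(h(x))$, and hence the value and all existing derivatives there. It then returns a point of $X$. Its computations are not restricted.*

## 3. New bounds on the number of evaluations

Define the *marginal risks* $u_j(x):=-\log F_j(h_j(x))$.

**Assumption 1.** *The data of* (PMP) *satisfy:*

*i) $X$ is nonempty, compact and convex;*

*ii) each $u_j\colon X\to(0,\infty)$ is continuous and log-convex;*

*iii) $C$ is an extreme-value copula, with stable tail dependence function $\ell$.*

**Remark 2** (Admissible marginals). Let $h_j$ be continuous and concave, with $0<F_j\circ h_j<1$ on $X$. Then ii) holds for Gumbel and Fréchet marginals. Since $-\log F=\sum_{i\ge1}(1-F)^i/i$, it also holds when $1-F_j$ is log-convex on the support. This covers exponential and Pareto marginals, as well as Weibull and gamma marginals with shape at most one.

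Under Assumption 1 we have $-\log\varphi(x)=\ell(u(x))$. Replacing $\varphi$ and $F_j$ in (1) by their logarithms gives the model $-\langle\nabla\ell(u(\hat x)),u(x)\rangle$ of $\log\varphi(x)$. The algorithm below uses this model and allows a constant $\kappa\ge0$ to be added to the weights.

---

**Algorithm 1** Damped MAJU

1: **Input:** $\theta>1$ and $\kappa\ge0$.

2: Let $x^0$ minimize $\sum_ju_j(x)$ over $X$.

3: **for** $k=0,1,\dots$ **do**

4: $\quad$ Evaluate $w^k:=\nabla\ell(u(x^k))$.

5: $\quad$ Let $y^k$ minimize $\sum_j(w_j^k+\kappa)\,u_j(y)$ over $X$.

6: $\quad$ Set $x^{k+1}:=x^k+(y^k-x^k)/\theta$.

7: **end for**

---

Under Assumption 1 the subproblems are convex, and they involve only the marginals. Computing $x^k$ takes $k$ evaluations.

**Theorem 3.1** (Upper bound). *Let Assumption 1 hold, and let $\ell+\kappa\|\cdot\|_1$ be $\theta$-smooth. Then Algorithm 1 is well defined, and*

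$$Q(x^k)\le(1+m\kappa)\,m^{\beta^{k+1}}\qquad\text{for all }k\ge0 .$$

The proof is in Section 4.1. The case $\kappa=0$ is (2). The next theorem, proved in Section 4.3, shows that its exponent is optimal.

**Theorem 3.2** (Main result). *There is an absolute constant $c>0$ with the following property. Let $\theta>1$, $k\ge0$ and $m\ge3$. For every method with $k$ evaluations there is a problem satisfying Assumption 1, with $\theta$-smooth $\ell$, on which the returned point $x$ satisfies*

$$Q(x)\ \ge\ \frac{c\,\beta^2}{\theta\,(k+1)^2\log^3m}\;m^{\beta^{k+1}}\tag{4}$$

*with probability at least $1/2$. In this problem $X$ is a simplex, $h$ is affine, and the marginals are standard Gumbel.*

Together, the two theorems determine the cost of a constant-factor guarantee.

**Corollary 3.3.** *Fix $\theta>1$ and $A>1$. Let $k(m)$ be the least number of evaluations with which some method achieves $Q\le A$, with probability greater than $1/2$, on every problem with $m$ inequalities that satisfies Assumption 1 and has $\theta$-smooth $\ell$. Then, as $m\to\infty$,*

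$$k(m)=(1+o(1))\,\frac{\log\log m}{\log\frac{\theta}{\theta-1}} .$$

*Algorithm 1 with $\kappa=0$ attains this asymptotic number.*

*Proof.* By Theorem 3.1 it suffices that $\beta^{k+1}\log m\le\log A$. Conversely, fix $\delta\in(0,1)$ and suppose that $(k+1)\log(1/\beta)\le(1-\delta)\log\log m$. Then $m^{\beta^{k+1}}\ge\exp((\log m)^\delta)$, so the right-hand side of (4) exceeds $A$ for large $m$. □

Without a bound on $\theta$, polynomially many evaluations are needed.

**Corollary 3.4.** *Let $m\ge3$. For every method with $k$ evaluations there is a problem satisfying Assumption 1 on which $Q\ge c\,m/(14(k+1)^3\log^4m)$ with probability at least $1/2$.*

*Proof.* Take $\theta=2(k+1)\log m$ in Theorem 3.2. Then $\beta\ge1/2$ and $\beta^{k+1}\ge1-1/(2\log m)$, so $m^{\beta^{k+1}}\ge m/\sqrt e$. □

**Remark 3** (Damping and the proximal term). Some stabilization is necessary. Take $X=[-1,1]$, $u(x)=(e^x,e^{-x})$, $\ell=\|\cdot\|_\theta$ and $\kappa=0$. Then $y^k$ is the projection of $-(\theta-1)x^k$ onto $X$, so for $\theta\ge2$ the undamped iteration has the cycle $\{-1,1\}$.

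The stabilization in [19] depends on the units of $x$. Its serious steps increase $\varphi$ by at least a fixed multiple of the squared step length. Hence $k$ of them cover a distance $O(\sqrt k)$, which excludes a bound independent of $X$.

## 4. Technical results and proofs of the bounds

### 4.1. The upper bound

**Lemma 4.1.** *Let $\ell$ be a stable tail dependence function, and let $L:=\ell+\kappa\|\cdot\|_1$ be $\theta$-smooth. Then $L$ is differentiable on $(0,\infty)^m$. For $u>0$ and $v\ge0$:*

*a) $\langle\nabla L(u),v\rangle\le L(v)$, with equality for $v=u$;*

*b) $L(u^\beta v^{1/\theta})\le L(u)^\beta\,\langle\nabla L(u),v\rangle^{1/\theta}$;*

*c) $L(u)\le(1+\kappa)\|u\|_1\le m^\beta L(u)$;*

*d) $\ell(u)\le L(u)\le(1+m\kappa)\,\ell(u)$.*

*Proof.* A supergradient of $U\mapsto L(U^{1/\theta})$ at $u^\theta$ yields a differentiable majorant of $L$ that touches it at $u$. Since $L$ is convex, it is differentiable at $u$. Put $g:=\nabla L(u)$. Item a) follows from convexity and homogeneity.

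The tangent inequality in the variables $U$ reads

$$L(u')\le L(u)+\frac1\theta\sum_jg_ju_j\Big[(u_j'/u_j)^\theta-1\Big],\qquad u'\ge0 .$$

For $u'=u^\beta(tv)^{1/\theta}$ with $t>0$, it becomes

$$t^{1/\theta}L(u^\beta v^{1/\theta})\le\beta L(u)+\frac t\theta\langle g,v\rangle .$$

Take $t=L(u)/\langle g,v\rangle$, or let $t\to\infty$ if $\langle g,v\rangle=0$. This gives b).

With $v=u_je_j$, item b) yields $(1+\kappa)^\theta u_j^\theta\le L(u)^{\theta-1}g_ju_j$. Summing over $j$ and using a), we get $(1+\kappa)\|u\|_\theta\le L(u)$. Item c) now follows from $\|u\|_1\le m^\beta\|u\|_\theta$ and $\ell\le\|\cdot\|_1$. Item d) follows from $\|u\|_1\le m\|u\|_\infty\le m\,\ell(u)$. □

*Proof of Theorem 3.1.* The gradient in Step 4 exists by Lemma 4.1, and the subproblems have solutions by compactness. Let $x^*$ solve (PMP), and write $u^*=u(x^*)$, $u^k=u(x^k)$ and $v^k=u(y^k)$. Step 2 and item c) give

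$$L(u^0)\le(1+\kappa)\|u^0\|_1\le(1+\kappa)\|u^*\|_1\le m^\beta L(u^*).\tag{5}$$

Step 5 and item a) give

$$\langle\nabla L(u^k),v^k\rangle\le\langle\nabla L(u^k),u^*\rangle\le L(u^*).$$

By log-convexity, $u^{k+1}\le(u^k)^\beta(v^k)^{1/\theta}$. Since $L$ is nondecreasing, item b) yields

$$\frac{L(u^{k+1})}{L(u^*)}\le\left(\frac{L(u^k)}{L(u^*)}\right)^{\beta}.$$

Hence $L(u^k)\le m^{\beta^{k+1}}L(u^*)$, and item d) gives $\ell(u^k)\le(1+m\kappa)m^{\beta^{k+1}}\ell(u^*)$. Finally, $(1-e^{-t})/t$ decreases in $t>0$, so $Q(x^k)\le\ell(u^k)/\ell(u^*)$. □

### 4.2. A criterion for $\theta$-smoothness

The next lemma is used both for the lower bound and for the examples of Section 6.

**Lemma 4.2.** *Let $Y_1,\dots,Y_m$ be independent, nonnegative and integrable. Suppose that the functions*

$$g_j(s):=\mathbb P(Y_j\le s^{-1/\theta}),\qquad s>0,$$

*have locally Lipschitz derivatives. Let $\rho_j\ge0$ be measurable and locally bounded, with $\rho_j\ge-g_j\,(\log g_j)''$ almost everywhere on $\{g_j>0\}$. Suppose that*

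$$\kappa_j:=\frac1\beta\int_0^\infty s^\beta\rho_j(s)\,ds<\infty .$$

*Then $u\mapsto\mathbb E\max_ju_jY_j+\sum_j\kappa_ju_j$ is $\theta$-smooth.*

*Proof.* Put $\chi_j(s):=\int_0^\infty\min\{s,\tau\}\rho_j(\tau)\,d\tau$. This is finite because $\min\{s,\tau\}\le s^{1/\theta}\tau^\beta$, and $\chi_j''=-\rho_j$ almost everywhere. On $(0,\infty)^m$ define

$$\Pi(s):=\prod_jg_j(s_j),\qquad \Psi(s):=1-\Pi(s)+\sum_j\chi_j(s_j).$$

Almost everywhere on $\{\Pi>0\}$,

$$\nabla^2\Pi=\Pi\,\nabla\log\Pi\,(\nabla\log\Pi)^{\top}+\Pi\operatorname{diag}\big((\log g_j)''\big)\succeq-\operatorname{diag}(\rho_j),$$

since $\Pi\le g_j$. The $g_j$ are nonincreasing, so $\{\Pi=0\}$ is a finite union of half-spaces of $(0,\infty)^m$, and $\nabla^2\Pi=0$ almost everywhere on it. Thus $\Psi$ has a locally Lipschitz gradient and $\nabla^2\Psi\preceq0$ almost everywhere. Hence $\Psi$ is concave.

For $u>0$ we have $1-\Pi(t^{-\theta}u^\theta)=\mathbb P(\max_ju_jY_j>t)$ and

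$$\int_0^\infty\min\{t^{-\theta}u_j^\theta,\tau\}\,dt=\frac{u_j\tau^\beta}{\beta}.$$

Therefore

$$\mathbb E\max_ju_jY_j+\sum_j\kappa_ju_j=\int_0^\infty\Psi(t^{-\theta}u^\theta)\,dt .$$

The right-hand side is concave in $u^\theta$. Continuity extends the conclusion to $\mathbb R^m_+$. □

Fréchet variables have $g_j(s)=e^{-s}$ and need no linear term. Their support is all of $(0,\infty)$, however, so every variable affects the maximum and nothing can be hidden from an exact evaluation. We therefore truncate them at both ends and pay with a small linear term.

**Lemma 4.3.** *Let $m\ge3$ and $D:=4\log m$. For each $\varepsilon\in[1/m,1]$ there is a law $\mathcal Z_\varepsilon$ with the following properties.*

*a) If $\zeta\sim\mathcal Z_\varepsilon$, then $D^{-1/\theta}\le\zeta\le\varepsilon^{-1/\theta}$ and $1/3\le\mathbb E\zeta\le1/\beta$.*

*b) For finitely many independent $\zeta_i\sim\mathcal Z_{\varepsilon_i}$, the function*

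$$u\mapsto\mathbb E\max_iu_i\zeta_i+\frac8\beta\sum_i\varepsilon_i^\beta u_i$$

*is $\theta$-smooth.*

*Proof.* Note that $2\varepsilon\le D-2$. Define $V$ on $[0,D)$ by $V(0)=0$ and

$$V'(s):=\begin{cases}(s/\varepsilon-1)_+,&0\le s\le2\varepsilon,\\ 1,&2\varepsilon\le s\le D-2,\\ 2/(D-s),&D-2\le s<D.\end{cases}$$

Let $g:=e^{-V}$ on $[0,D)$ and $g:=0$ on $[D,\infty)$. On $[D-2,D]$ we have $g(s)=g(D-2)(D-s)^2/4$, so $g'$ is Lipschitz. Let $S$ satisfy $\mathbb P(S\ge s)=g(s)$, and let $\mathcal Z_\varepsilon$ be the law of $\zeta:=S^{-1/\theta}$.

Clearly $\varepsilon\le S\le D$. The density $gV'$ of $S$ is at most one, so $\mathbb E\zeta\le\int_0^1s^{-1/\theta}ds=1/\beta$. Since $V'\ge1$ beyond $2\varepsilon$, we have $\mathbb ES\le3$, and Jensen's inequality gives $\mathbb E\zeta\ge1/3$. This proves a).

For b), apply Lemma 4.2 with $\rho=gV''$ on $(0,D)$ and $\rho=0$ beyond. This function is at most $1/\varepsilon$ on $[\varepsilon,2\varepsilon]$, equals $g(D-2)/2$ on $[D-2,D)$, and vanishes elsewhere. Moreover $g(D-2)\le e^{7/2}m^{-4}$. Thus

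$$\int_0^\infty s^\beta\rho(s)\,ds\le2\varepsilon^\beta+De^{7/2}m^{-4}\le2\varepsilon^\beta+\frac6m\le8\varepsilon^\beta.\qquad\square$$

### 4.3. The lower bound

We divide the inequalities into groups and hide $k+1$ important groups among them. These form a chain of decreasing importance. Each member of the chain conceals all later members until the decision spends part of its budget on that member.

*Proof of Theorem 3.2.* Put

$$r:=k+1,\qquad D:=4\log m,\qquad\Lambda:=\theta r^2\beta^{-2}\log^3m,\qquad c:=10^{-6}.$$

Since $Q\ge1$, there is nothing to prove unless $m^{\beta^r}\ge\Lambda/c$. We assume this from now on.

*The known data.* Let

$$n:=\lceil2\theta r^2\log m\rceil+r\le4\theta r^2\log m,\qquad N:=\lfloor(m-1)/n\rfloor .$$

Our assumption gives $m\ge2n$, and hence $N\ge m/(2n)$. Split $\{1,\dots,m-1\}$ into groups $J_1,\dots,J_n$ with at least $N$ elements each. In $J_i$ fix distinct elements $j(i,1),\dots,j(i,N)$. Let

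$$X:=\Big\{x\in\mathbb R^n_+:\ \sum_ix_i\le r\log m\Big\}.$$

Take $F_j(z)=\exp(-e^{-z})$ for all $j$, and choose the affine mapping $h$ so that

$$u_j(x)=\tau e^{-x_i}\quad(j\in J_i),\qquad u_m(x)=\tau\,(3Dm)^{1/\theta}.$$

Here $\tau>0$ is so small that $\|u(x)\|_1\le1$ on $X$. For every extreme-value copula we then have

$$\tfrac12\,\ell(u(x))\le1-\varphi(x)\le\ell(u(x)),\qquad x\in X.\tag{6}$$

*The hidden copula.* Put $b:=m^{-\beta}$, and define

$$T_1:=m^\beta,\qquad T_{i+1}:=\big((3D)^{-1/\theta}\,T_i\big)^\beta .$$

Since $\sum_{i\ge1}\beta^i=\theta-1$,

$$T_i\ge\frac{m^{\beta^i}}{3D}\ge1\qquad(1\le i\le r).\tag{7}$$

In particular $T_1\ge\dots\ge T_r$, and $\varepsilon_i:=T_i^{-1/\beta}$ lies in $[1/m,1]$. Take independent variables $\zeta_i\sim\mathcal Z_{\varepsilon_i}$ for $i\le r$ and $\zeta_j'\sim\mathcal Z_{1/m}$ for $j\le m$.

For a sequence $\pi=(\pi_1,\dots,\pi_r)$ of distinct elements of $\{1,\dots,n\}$, set

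$$A_\pi(u):=b\sum_{d=1}^N\mathbb E\max_{i\le r}\ T_i\,\zeta_i\,u_{j(\pi_i,d)},\qquad B_\pi(u):=\mathbb E\max_{j\le m}\ a_j\,\zeta_j'\,u_j,$$

where

$$a_j:=\frac{1/\beta-A_\pi(e_j)}{\mathbb E\zeta'_j}.$$

The term $A_\pi$ carries the chain, and $B_\pi$ makes the marginals independent of $\pi$. By Lemma 4.3 a) and $bT_i\le1$, we have $0\le A_\pi(e_j)\le1/\beta$. Also $A_\pi(e_m)=0$, so $0\le a_j\le a_m\le3/\beta$. Finally, let

$$L_\pi:=A_\pi+B_\pi+\frac{32\,b}{\beta^2}\|\cdot\|_1,\qquad \ell_\pi:=\frac{L_\pi}{1/\beta+32b/\beta^2}.$$

*Claim 1. The function $\ell_\pi$ is a $\theta$-smooth stable tail dependence function.*

A finite positive combination of functions of the form $\mathbb E\max_ju_jY_j$, with $Y\ge0$ integrable, again has this form: choose one summand at random and rescale its vector $Y$. Each coordinate function $u_j$ has this form too. Since $\ell_\pi(e_j)=1$ for all $j$, the function $\ell_\pi$ satisfies (3).

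By Lemma 4.3 b), $A_\pi$ becomes $\theta$-smooth after adding, for each variable that occurs in it, a linear term with coefficient $(8/\beta)\,bT_i\varepsilon_i^\beta=8b/\beta$. Each variable occurs in at most one summand of $A_\pi$. For $B_\pi$ the required coefficients are $(8/\beta)\,a_jb\le24b/\beta^2$. The linear term of $L_\pi$ covers both.

*Claim 2. Let $x\in X$ and $i\le r$ satisfy $x_{\pi_i}\le1/\theta$. Then the germ of $\ell_\pi$ at $u(x)$ depends only on $x$ and $\pi_1,\dots,\pi_i$.*

For $j<m$, Lemma 4.3 a) gives

$$a_j\zeta_j'u_j(x)\le a_m\tau\,m^{1/\theta}<a_m\tau\,(3m)^{1/\theta}\le a_m\zeta_m'u_m(x).$$

The two middle terms are not random. Hence $B_\pi(u)=u_m/\beta$ for all $u$ near $u(x)$, whatever $\pi$ is.

Next let $i<l\le r$. Since $T_l\varepsilon_l^{-1/\theta}=T_l^{1/\beta}$,

$$T_l\zeta_le^{-x_{\pi_l}}\le T_{i+1}^{1/\beta}=(3D)^{-1/\theta}T_i<(eD)^{-1/\theta}T_i\le T_i\zeta_ie^{-x_{\pi_i}} .$$

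Thus, near $u(x)$, the indices $l>i$ can be deleted from every maximum in $A_\pi$. This proves the claim.

*Claim 3. If $x\in X$ and $x_{\pi_r}\le1/\theta$, then (4) holds for the copula of $\ell_\pi$.*

Since $bm=m^{1/\theta}$,

$$L_\pi(u(x))\ge\frac{\tau\,bN\,T_r}{3e}\ge\tau\,m^{1/\theta}\,\frac{T_r}{17n}.$$

Let $\bar x\in X$ have the coordinates $\bar x_{\pi_i}=\log m$ for $i\le r$, and zero otherwise. Using $T_i\le m$ and $Nr\le m$, we find

$$A_\pi(u(\bar x))\le\frac{\tau m^{1/\theta}}\beta,\qquad B_\pi(u(\bar x))\le\frac{3D\,\tau m^{1/\theta}}{\beta},\qquad b\|u(\bar x)\|_1\le(1+3D)\,\tau m^{1/\theta}.$$

Hence $L_\pi(u(\bar x))\le430\,\beta^{-2}\,\tau m^{1/\theta}\log m$. By (6), (7) and the bound on $n$,

$$Q(x)\ge\frac{L_\pi(u(x))}{2L_\pi(u(\bar x))}\ge\frac{\beta^2\,T_r}{14620\,n\log m}\ge\frac{c\,m^{\beta^r}}{\Lambda}.$$

*Conclusion.* Fix the random choices of the method and draw $\pi$ uniformly. Let $p^1,\dots,p^k$ be the evaluation points and let $p^r$ be the returned point. For $0\le i\le r$, let $E_i$ be the event that $p^l_{\pi_l}\le1/\theta$ for all $l\le i$.

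Suppose that $i<r$, that $\pi\in E_i$, and that $\pi'$ has the same first $i$ entries as $\pi$. By Claim 2 and induction on $l$, the runs for $\pi$ and $\pi'$ receive the same first $i$ answers. Therefore $E_i$, and on $E_i$ the point $p^{i+1}$, are determined by $\pi_1,\dots,\pi_i$.

Given these entries, $\pi_{i+1}$ is uniform on at least $2\theta r^2\log m$ values. At most $\theta r\log m$ coordinates of a point of $X$ exceed $1/\theta$. It follows that $\mathbb P(E_i\setminus E_{i+1})\le1/(2r)$, and so $\mathbb P(E_r)\ge1/2$.

Averaging over the random choices of the method, we find one $\pi$ for which $E_r$ occurs with probability at least $1/2$. Claims 1 and 3 complete the proof. □

**Remark 4** (Scope of the lower bound). The proof uses the restriction to feasible evaluation points in Definition 3. It concerns the dependence on $m$, and it does not show that Algorithm 1 has the best rate as $k\to\infty$ on a fixed problem.

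## 5. Further distributions: the original model at high reliability

### 5.1. Statement of the guarantee

We now drop Assumption 1 and run Algorithm 1 with

$$u_j(x):=1-F_j(h_j(x)),\qquad w^k:=\nabla C(\mathbf 1-u(x^k)).\tag{8}$$

Step 2 is then the Bonferroni approximation. Step 5 maximizes the original model (1), with $\kappa$ added to each weight.

**Assumption 2.** *The law of $\xi$ satisfies:*

*i) each $F_j$ is continuous, is everywhere less than one, and lies in the max-domain of attraction of a Gumbel or Fréchet law;*

*ii) $C$ is continuously differentiable on $(s_0,1)^m$ for some $s_0<1$;*

*iii) there are a stable tail dependence function $\ell$ and a number $\kappa>0$ such that $\ell+\kappa\|\cdot\|_1$ is $\theta$-smooth and $\nabla C(\mathbf 1-u)-\nabla\ell(u)\to0$ as $u\to0$ in $(0,\infty)^m$.*

Item i) includes normal, lognormal, gamma and Student marginals. No convexity property of $\varphi$ is assumed.

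**Theorem 5.1.** *Fix a law satisfying Assumption 2, an integer $k\ge0$ and $\delta>0$. There is $\alpha_0>0$ such that the following holds for every $n$, every nonempty compact convex $X\subset\mathbb R^n$, and every continuous $h$ with concave components. If $1-\varphi^*\le\alpha_0$, then Algorithm 1 with the choices (8) satisfies*

$$Q(x^k)\le(1+m\kappa)\,m^{\beta^{k+1}}+\delta .$$

The threshold $\alpha_0$ depends on the law, and hence on $m$, but not on $n$, $X$ or $h$.

### 5.2. Analysis and proof

We first show that the marginal tails are asymptotically log-convex.

**Lemma 5.2.** *Let $F$ satisfy Assumption 2 i), put $\bar F:=1-F$, and fix $K>0$. As $\alpha\downarrow0$,*

$$\bar F(\beta z+z'/\theta)\le\bar F(z)^\beta\,\bar F(z')^{1/\theta}+o(\alpha),$$

*uniformly over all $z,z'$ with $\bar F(z),\bar F(z')\le K\alpha$.*

*Proof.* By [5, Theorem 1.1.6], there are $\gamma\ge0$, $a_\alpha>0$ and $b_\alpha$ such that

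$$\alpha^{-1}\bar F(b_\alpha+a_\alpha t)\to H(t):=(1+\gamma t)^{-1/\gamma}\qquad\text{whenever }1+\gamma t>0,$$

where $H(t)=e^{-t}$ if $\gamma=0$. Choose $t_0$ with $H(t_0)=K+1$. The functions on the left are monotone, and $H$ is continuous and tends to zero. The convergence is therefore uniform on $[t_0,\infty)$.

For small $\alpha$, the points $z$ and $z'$ correspond to values $t,t'\ge t_0$. The result follows because $H$ is log-convex and $(s,s')\mapsto s^\beta s'^{\,1/\theta}$ is uniformly continuous on bounded subsets of $\mathbb R^2_+$. □

*Proof of Theorem 5.1.* Let $\alpha:=1-\varphi^*>0$, and keep the notation $L,u^*,u^i,v^i$ of Section 4.1. All error terms refer to $\alpha\downarrow0$ and are uniform in $n$, $X$ and $h$.

Integrating Assumption 2 iii) along rays gives

$$1-C(\mathbf 1-u)=\ell(u)+o(\|u\|_1).\tag{9}$$

Since $u^*\le\alpha\mathbf 1$, we obtain $\ell(u^*)=\alpha+o(\alpha)$. We show by induction on $i\le k$ that

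$$L(u^i)\le\big(m^{\beta^{i+1}}+o(1)\big)L(u^*).\tag{10}$$

For $i=0$ this is (5). If (10) holds for $i$, then $u^i=O(\alpha)$, so $w^i$ is defined for small $\alpha$. Because $\kappa>0$, Assumption 2 iii) gives $w^i_j+\kappa=(1+o(1))\,\partial_jL(u^i)$ for every $j$. Step 5 and Lemma 4.1 a) yield

$$\langle\nabla L(u^i),v^i\rangle\le(1+o(1))L(u^*).$$

As $\nabla L\ge\kappa\mathbf 1$, this implies $v^i=O(\alpha)$. Concavity of $h$ and Lemma 5.2 now give

$$u^{i+1}\le(u^i)^\beta(v^i)^{1/\theta}+o(\alpha)\mathbf 1 .$$

The function $L$ is nondecreasing and Lipschitz, so Lemma 4.1 b) proves (10) for $i+1$. The theorem follows from (10) with $i=k$, together with (9) and Lemma 4.1 d). □

## 6. Efficiency for standard dependence models

**Proposition 6.1.** *Let $\sigma,\kappa\in(0,1]$, and let $Z$ be a centered Gaussian vector whose covariance is at least $\sigma^2I$.*

*a) (Logistic models.) Let $\ell$ be built from the coordinates by nested weighted $p$-norms with exponents $p\in[1,\theta]$. Then $\ell$ is $\theta$-smooth. This includes the Gumbel, nested logistic and asymmetric logistic models.*

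*b) (Hüsler–Reiss model.) If $Y_j=e^{Z_j}/\mathbb Ee^{Z_j}$ in (3), then $\ell+\kappa\|\cdot\|_1$ is $\theta$-smooth for*

$$\theta=\sigma^{-1}\big(2+\sqrt{2\log(1/\kappa)}\big).$$

*c) (Extremal Student model.) Let $\nu>0$, let the $Z_j$ have unit variance, and let $Y_j=(Z_j)_+^\nu/\mathbb E(Z_j)_+^\nu$. Then $\ell+\kappa\|\cdot\|_1$ is $\theta$-smooth for*

$$\theta=K_\nu\,\sigma^{-1}\log(e/\kappa),$$

*where $K_\nu$ depends only on $\nu$.*

*Proof.* a) As a function of $U=u^\theta$, the power $\ell^\theta$ is a composition of maps $t\mapsto(\sum_ic_it_i^{q})^{1/q}$ with $c_i\ge0$ and $q=p/\theta\le1$. These maps are concave and nondecreasing. Hence $\ell^\theta$ is concave in $U$, and so is $\ell$.

For b) and c), write $Z=\eta+\sigma W$, where $W$ is standard normal and independent of $\eta$. Given $\eta$, the $Y_j$ are independent. We apply Lemma 4.2 conditionally and then take expectations, so it suffices to show that $\mathbb E\kappa_j\le\kappa$.

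Fix $j$ and write $Y_j=f(Z_j)$. In both cases $f$ is increasing and log-concave where it is positive. We have $g_j(s)=\Phi(t)$, where $s=f(\eta_j+\sigma t)^{-\theta}$. Put

$$\mu:=\Phi'/\Phi,\qquad a(t):=\sigma\,(\log f)'(\eta_j+\sigma t),\qquad V:=-\log g_j .$$

Then $dt/ds=-1/(\theta sa)$ and $V'=\mu(t)/(\theta sa)$. We use that $(\log\mu)'=-(t+\mu)$, that $t+\mu(t)\le|t|+1$, and that $a$ is nonincreasing. This gives

$$g_jV''=-g_j'\,(\log V')'\le\frac{-g_j'(s)}{s}\Big(\frac{|t|+1}{\theta a(t)}-1\Big)_+=:\rho_j(s).$$

Since $s^{\beta-1}=s^{-1/\theta}$, it follows that

$$\mathbb E\kappa_j=\frac1\beta\,\mathbb E\Big[Y_j\Big(\frac{|W_j|+1}{\theta\,a(W_j)}-1\Big)_+;\ Y_j>0\Big].\tag{11}$$

In case b), $a=\sigma$. Weighting by $Y_j$ shifts the mean of $W_j$ to $\sigma\le1$. Write $\theta\sigma=2+t_1$ with $t_1=\sqrt{2\log(1/\kappa)}$. Then $\beta\ge1/2$, and (11) is at most $\mathbb E(|W_j|-t_1)_+\le e^{-t_1^2/2}=\kappa$.

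In case c), $a(W_j)=\sigma\nu/Z_j$. The variable $|Z_j|(|W_j|+1)$ has an exponential tail with absolute constants, and $\mathbb EY_j^2$ depends only on $\nu$. If $\theta\ge2$ and $\theta\sigma\nu\ge1$, the Cauchy–Schwarz inequality bounds (11) by $K'_\nu e^{-c'\theta\sigma\nu}$, with $c'>0$ absolute. This is at most $\kappa$ when $K_\nu$ is large enough. □

**Lemma 6.2.** *Consider the multivariate Student distribution with $\nu$ degrees of freedom and correlation matrix $\Sigma\succeq\sigma^2I$. It satisfies Assumption 2 with $\ell$, $\kappa$ and $\theta$ as in Proposition 6.1 c), where $Z\sim\mathcal N(0,\Sigma)$.*

*Proof.* Items i) and ii) are standard, so only the convergence of the gradients needs checking. The computation is that of [17, 18]. Fix $j$. Let $H_j$ be the distribution function of $\big((Z_i-\Sigma_{ij}Z_j)/\chi\big)_{i\ne j}$, where $\chi$ is an independent chi variable with $\nu+1$ degrees of freedom.

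Let $z_i$ be the Student quantile of level $1-u_i$. The formula for conditional Student distributions gives

$$\partial_jC(\mathbf 1-u)=H_j\Big(\Big(\frac{z_i-\Sigma_{ij}z_j}{(\nu+z_j^2)^{1/2}}\Big)_{i\ne j}\Big).$$

Weighting by $Y_j$ gives $Z_j$ the law of $\chi$. Therefore

$$\partial_j\ell(u)=\mathbb E\big[Y_j;\ u_iY_i\le u_jY_j\text{ for all }i\big]=H_j\Big(\big((u_j/u_i)^{1/\nu}-\Sigma_{ij}\big)_{i\ne j}\Big).$$

As $u\to0$, we have $z_j\to\infty$ and $z_i/z_j=(1+o(1))(u_j/u_i)^{1/\nu}$. The function $H_j$ is continuous on the compact space $[-\infty,\infty]^{m-1}$, so the difference of the two expressions tends to zero. □

Finally, let $m\ge3$, $\epsilon\in(0,1]$ and $\kappa\le\epsilon/m$. As soon as $k\ge\theta\log(\epsilon^{-1}\log m)$, the bound of Theorem 3.1 is at most $(1+\epsilon)e^\epsilon<1+5\epsilon$. Table 1 lists the resulting values of $\theta$.

**Table 1.** Values of $\theta$ for which $\lceil\theta\log(\epsilon^{-1}\log m)\rceil$ evaluations give $Q\le1+5\epsilon$.

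| Dependence | $\theta$ | Setting |
|---|---|---|
| Gumbel, nested or asymmetric logistic | largest exponent of the model | Assumption 1, $\kappa=0$ |
| Hüsler–Reiss | $\sigma^{-1}\big(2+\sqrt{2\log(m/\epsilon)}\big)$ | Assumption 1, $\kappa=\epsilon/m$ |
| Multivariate Student | $K_\nu\,\sigma^{-1}\log(em/\epsilon)$ | Theorem 5.1, $\kappa=\epsilon/m$, $1-\varphi^*$ small enough |
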